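# EXACT TOTAL VARIATION RATES FOR MARKOV APPROXIMATIONS OF LONG-MEMORY GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gamma mixtures of half-integer Matérn kernels define Gaussian processes with polynomially decaying correlations. Gauss–Laguerre quadrature with $J$ nodes turns them into state-space models, which are known to converge weakly on each fixed time interval. However, weak convergence gives no rate, does not control likelihoods, and says nothing about long records. We prove convergence in total variation on path space and find the exact asymptotic error, including its constant, for horizons $T=o(J)$. We then determine exactly which growing horizons the approximation can reach. With tail exponent $\alpha$, the threshold has order $J$ for $\alpha<1$, $J\log^2J$ for $\alpha=1$, and $J^{2\alpha-1}$ for $\alpha>1$. Finally, we identify the best exponential rate attainable on a fixed interval by any Gauss–Markov model, and construct a stationary model that attains it. For a fixed accuracy, this model needs only $O(\log^2T)$ states.

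## 1 INTRODUCTION

State-space representations make Gaussian process (GP) inference linear in the number of observations (Hartikainen & Särkkä, 2010). Kernels with polynomial tails have no finite representation of this kind. A common remedy is to write the kernel as a mixture and discretize the mixing integral (Solin & Särkkä, 2014). Anonymous (2026) applies this idea to the GAMMA kernel, a gamma mixture of Matérn kernels that extends the construction of Iglói & Terdik (1999). The main theorem of that paper states that the Gauss–Laguerre surrogate converges weakly in $C([0,T])$ for fixed $T$. A second theorem shows that the covariance error at lag $h$ is $O(|h|^{2J})$ as $h\to0$.

However, these results do not say how many nodes a given record requires. Nor do they show that the surrogate can replace the prior in inference, since weakly convergent Gaussian laws can all be singular with respect to their limit.

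The closest quantitative results concern kernels or prediction errors. For the case $\alpha=1$ with Ornstein–Uhlenbeck components, Plonka et al. (2026, Theorem 2.1) bound the Gauss–Laguerre error by $2(h/(1+h))^{2J}$. Braess & Hackbusch (2005) obtain geometric upper bounds for exponential sums on finite intervals, using interpolation and Blaschke products. Darrow (2026) finds the sharp root-exponential rate for power functions on a half-line. Bayer & Breneis (2023) prove root-exponential strong error bounds for Markov approximations with fractional kernels. Song (2026) shows that forecast error $\varepsilon$ under algebraic memory takes $\Theta(\log^2(1/\varepsilon))$ states. None of these results determines the statistical distance between the path laws, which depends on the covariance error measured in a reproducing kernel norm.

In this work, we determine that distance. Our contributions are the following:

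- We give an exact formula for the Gauss–Laguerre covariance error at every lag (Proposition 1).
- We strengthen weak convergence to convergence in total variation, with the exact rate and constant (Theorem 1).
- We give a necessary and sufficient condition for convergence on growing horizons (Theorem 2).
- We find the optimal exponential rate over all Gauss–Markov models and attain it (Theorem 3).

Section 2 fixes notation and Section 3 describes the covariance error. Section 4 treats the Gauss–Laguerre surrogate and Section 5 the optimal one. All proofs are in the appendices.

## 2 BACKGROUND

**Gamma-mixed Matérn covariance.** Fix $p\in\mathbb N_0$ and $\alpha>0$, and put $m=p+1$. We normalize the variance and the gamma rate $\beta$ to one. For general $\beta$, replace $T$ by $T/\beta$ in every result. We write $(\alpha)_k=\Gamma(\alpha+k)/\Gamma(\alpha)$ and $(-1)!!=1$.

Let $\theta$ be the operator $(\theta\phi)(u)=u\phi'(u)$. By the recurrence for Bessel functions, the Matérn correlation of smoothness $p+\frac12$ is

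$$k_p(u)=Q(\theta)e^{-u},\qquad Q(x)=\prod_{j=1}^p\Big(1-\frac{x}{2j-1}\Big).$$

The GAMMA process $X$ is the centered stationary GP with covariance

$$R(h)=\int_0^\infty k_p(\lambda|h|)\,\nu(d\lambda),\qquad \nu(d\lambda)=\frac{\lambda^{\alpha-1}e^{-\lambda}}{\Gamma(\alpha)}\,d\lambda .$$

**Spectral density.** We have $R(h)=\frac1{2\pi}\int e^{i\omega h}f(\omega)\,d\omega$, where

$$f(\omega)=\kappa_p\int_0^\infty\frac{\lambda^{2p+1}}{(\lambda^2+\omega^2)^{m}}\,\nu(d\lambda),\qquad \kappa_p=\frac{2^{p+1}p!}{(2p-1)!!}.$$

On $(0,\infty)$, the function $f$ decreases and $\omega^{2m}f(\omega)$ increases to $\tau=\kappa_p(\alpha)_{2p+1}$. As $\omega\downarrow0$, splitting the integral at $\lambda=\omega$ gives

$$f(\omega)\asymp\omega^{\alpha-1}\ \ (\alpha<1),\qquad f(\omega)\sim\kappa_p\log\frac1\omega\ \ (\alpha=1),\qquad f(\omega)\to\frac{\kappa_p}{\alpha-1}\ \ (\alpha>1).\tag{1}$$

We also use the geometric mean of $f$ at scale $z>0$,

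$$\Phi(z)=\exp\Big\{\frac1\pi\int_{\mathbb R}\frac{\log f(zx)}{1+x^2}\,dx\Big\}.$$

The two monotonicity properties give $|\log f(zx)-\log f(z)|\le2m\big|\log|x|\big|$. Hence $\Phi(z)\asymp f(z)$ for all $z$. Since $\int\log|x|/(1+x^2)\,dx=0$, dominated convergence also gives $\Phi(z)\sim\tau z^{-2m}$ as $z\to\infty$.

**The Gauss–Laguerre surrogate.** Let $\nu_J=\sum_{r=1}^Jw_r\delta_{\lambda_r}$, with $\lambda_1<\dots<\lambda_J$, be the Gauss rule for $\nu$. It is exact for polynomials of degree below $2J$. The surrogate $X_J$ is the centered GP with covariance $R_J(h)=\sum_rw_rk_p(\lambda_r|h|)$. It has a state-space representation of dimension $J(p+1)$.

**Total variation.** Let $\mathrm{TV}_T(X,Y)$ be the supremum of $|\mathbb P(X\in A)-\mathbb P(Y\in A)|$ over Borel sets $A\subset C([0,T])$, and set

$$V_J(T)=\mathrm{TV}_T(X,X_J).$$

Suppose data are generated from the path by any common observation model, such as a nonlinear decoder. Then the two joint laws of path and data are also at distance $V_J(T)$, however densely the path is sampled.

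Throughout, $T_0>0$ is fixed. Unless stated otherwise, constants may depend on $p$, $\alpha$, $T_0$ and on fixed orders of differentiation or vanishing.

## 3 THE GAUSS–LAGUERRE COVARIANCE ERROR

The covariance error can be written as

$$D(h):=R(h)-R_J(h)=(Q(\theta)E)(|h|),\qquad E(h)=(1+h)^{-\alpha}-\sum_{r=1}^Jw_re^{-\lambda_rh}.$$

The nodes are the zeros of the Laguerre polynomial $L_J^{(\alpha-1)}$, so

$$M(w):=\prod_{r=1}^J\Big(1+\frac w{\lambda_r}\Big)=\sum_{k=0}^J\binom Jk\frac{w^k}{(\alpha)_k}.$$

Let $g_J$ be the probability density with Laplace transform $M^{-2}$. It is the density of a sum of $2J$ independent exponential variables, two for each rate $\lambda_r$.

**Proposition 1 (exact remainder).** *With $c_J=J!/(\alpha)_J$, we have for all $h\ge0$*

$$(1+h)E'(h)+\alpha E(h)=c_Jg_J(h),\qquad E(h)=\frac{c_J}{(1+h)^{\alpha}}\int_0^h(1+u)^{\alpha-1}g_J(u)\,du.\tag{2}$$

See Appendix B for the proof. The identity is a time-domain form of the classical Wronskian relation between Laguerre functions of the first and second kind. It replaces a difference of nearly equal terms by a positive integral, which can be analyzed when $h$ and $J$ grow together.

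At lags of order $J$, the error has a limiting shape. Let $g_\infty$ be the density with Laplace transform $M_\infty^{-2}$, where $M_\infty(w)=\sum_{k\ge0}w^k/(k!(\alpha)_k)$, and define

$$E_\infty(x)=\Gamma(\alpha)x^{-\alpha}\int_0^xy^{\alpha-1}g_\infty(y)\,dy,\qquad D_\infty(x)=(Q(\theta)E_\infty)(|x|).$$

Appendix D shows that $J^\alpha D(Jx)\to D_\infty(x)$.

## 4 TOTAL VARIATION ERROR OF THE GAUSS–LAGUERRE APPROXIMATION

Our first theorem covers fixed horizons and those that grow more slowly than $J$.

**Theorem 1 (exact rate in total variation).**

*(i) For every $T>0$, the laws of $X$ and $X_J$ on $C([0,T])$ are mutually singular if $J\le p$ and equivalent if $J\ge p+1$.*

*(ii) Let $J\to\infty$, with $T=T_J\ge T_0$ and $T/J\to0$. Put $z=4J/(T(T+2))$. Then $V_J(T)\to0$ and*

$$V_J(T)\sim\frac{\sqrt{T+1}\;J^{\alpha-1/2}\,(zT)^p}{2\sqrt\pi\,\Gamma(\alpha)\,(2p-1)!!\;z\,\Phi(z)}\Big(\frac2{T+2}\Big)^{2\alpha}\Big(\frac T{T+2}\Big)^{2J}.\tag{3}$$

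*In particular, for every fixed $T>0$,*

$$V_J(T)\sim\frac{2^{5p+2\alpha}\sqrt{T+1}}{\sqrt\pi\,p!\,\Gamma(\alpha+2p+1)\,T^{2p+1}(T+2)^{3p+2\alpha+1}}\;J^{3p+\alpha+\frac12}\Big(\frac T{T+2}\Big)^{2J}.\tag{4}$$

The proof is in Appendix C. Theorem 1 of Anonymous (2026) follows immediately. Moreover, the two processes can be coupled so that their entire paths on $[0,T]$ coincide, except on an event whose probability is given asymptotically by (4). No coupling does better.

The proof also locates the error. To leading order it has rank two, and consists of a wrong correlation between windows of length about $1/z$ at the two ends of the interval.

For longer horizons the error accumulates along the whole record. The relevant scale is

$$T_J^*:=J^{2\alpha-1}f(1/J)^2\asymp\begin{cases}J,&\alpha<1,\\ J\log^2J,&\alpha=1,\\ J^{2\alpha-1},&\alpha>1.\end{cases}$$

**Theorem 2 (exact horizon of validity).** *Let $J\to\infty$ and $T=T_J\ge T_0$.*

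*(i) If $T\ge cJ$ for some $c>0$, then $V_J(T)\asymp\min\{1,\sqrt{T/T_J^*}\}$, with constants that may depend on $c$.*

*(ii) $V_J(T)\to0$ if and only if $T/T_J^*\to0$. If $T/T_J^*\to\infty$, then $V_J(T)\to1$.*

*(iii) If $\alpha\ge1$ and $T/T_J^*\to\eta\in(0,\infty)$, then*

$$V_J(T)\to\operatorname{erf}\Big(\tfrac14\sqrt\eta\,\|D_\infty\|_{L^2(\mathbb R)}\Big)\in(0,1).$$

The proof is in Appendix D. Together, Theorems 1 and 2 give the order of $V_J(T)$ along every sequence of horizons bounded away from zero. When $\alpha<1$, convergence requires the number of components to grow faster than the horizon.

## 5 OPTIMAL MARKOV APPROXIMATION OF GAMMA

We next ask whether these limits come from the quadrature rule or from the Markov property itself. Let $\mathcal M_d$ be the class of continuous processes $Y(t)=\mathbf H(t)\mathbf s(t)$ on $[0,T]$, where $\mathbf H(t)$ is deterministic and $\mathbf s$ is a centered Gauss–Markov process in $\mathbb R^d$. Time-varying dynamics are allowed. With $K$ the complete elliptic integral of the first kind, as a function of the modulus, define

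$$\gamma(T)=\frac{2\pi K(k)}{K(\sqrt{1-k^2})},\qquad k=\frac1{1+T}.$$

This function is decreasing and satisfies $\gamma(T)\ge\pi^2/\log(4+4T)$ (Beckermann & Townsend, 2017, Section 3).

**Theorem 3 (optimal exponential rate).**

*(i) There are constants $C,d_0$ such that the following holds for all $T\ge T_0$ and $d\ge d_0$. There is a stationary process $Y=\sum_{r=1}^db_rs_r$, where $ds_r=-\tilde\lambda_rs_r\,dt+dW$ with $\tilde\lambda_r>0$ and one common Brownian motion $W$, such that*

$$\mathrm{TV}_T(X,Y)\le T\,d^{C}e^{-\gamma(T)d}.$$

*(ii) For each $T>0$ there is $C_T$ such that, for all $d\ge2$ and all $Y\in\mathcal M_d$,*

$$\mathrm{TV}_T(X,Y)\ge d^{-C_T}e^{-\gamma(T)d}.$$

The proof is in Appendix E. Part (i) starts from the interpolation method of Braess & Hackbusch (2005), which is also used by Darrow (2026). The additional step is to show that a *signed* exponential sum is a valid covariance with the right local behavior. This removes the factor $p+1$ from the state dimension. Part (ii) starts from the standard rank constraint on linear state-space models, as in Song (2026).

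The optimal exponent depends on neither $p$ nor $\alpha$. By (4), the Gauss–Laguerre exponent per state is $2\log(1+2/T)/(p+1)$. For $T=100$ and $p=1$ this is about $0.02$, while $\gamma(100)\approx1.64$.

For $T\ge2$ and $\varepsilon\le\frac12$, part (i) reaches error $\varepsilon$ with $O(\log T\cdot\log(T/\varepsilon))$ states. The polynomial cost in Theorem 2 is therefore due to the quadrature rule.

## 6 CONCLUSION

We have determined the total variation error of the Gauss–Laguerre surrogate, the horizons on which it vanishes, and the best exponential rate for any Gauss–Markov model. Two finer questions remain open. For $\alpha<1$ and $T$ proportional to $J$, we show that the error stays away from zero but do not compute its limit. In Theorem 3, we do not match the powers of $d$ in the two bounds.

## A BASIC PROPERTIES

Let $\mathcal H$ be the reproducing kernel Hilbert space of $R$ on $[0,T]$. It consists of the restrictions of functions on $\mathbb R$ with $\frac1{2\pi}\int|\hat u|^2/f<\infty$. The squared norm is the minimum of this integral over all extensions (Aronszajn, 1950). Since $\omega^{2m}f(\omega)\le\tau$, the map $\partial^m:\mathcal H\to L^2(0,T)$ is bounded, and $\mathcal H$ is contained in the Sobolev space $H^m(0,T)$.

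Let $Y$ be a continuous centered GP with covariance $R(t-s)-\Delta(s,t)$. Put $N=\|\Delta\|_{\mathcal H\otimes\mathcal H}$, with $N=\infty$ if $\Delta\notin\mathcal H\otimes\mathcal H$. We use the Feldman–Hájek theorem in the following form (Bogachev, 1998).

- If $N=\infty$, the laws of $X$ and $Y$ are singular.
- If $N<\infty$, then $\Delta=\sum_i\mu_i\,e_i\otimes e_i$ in an orthonormal basis of $\mathcal H$, with $\mu_i\le1$ and $\sum\mu_i^2=N^2$. The pair of laws is isomorphic to the pair $\bigotimes\mathcal N(0,1)$, $\bigotimes\mathcal N(0,1-\mu_i)$. They are equivalent exactly when no $\mu_i$ equals one.

Below, the $\xi_i$ are independent standard normal variables.

**Lemma 1.**

*(a) $\frac1{100}\min(1,N)\le\mathrm{TV}_T(X,Y)\le\frac32N$. Also, $\mathrm{TV}_T(X,Y)\to1$ as $N\to\infty$.*

*(b) As $N\to0$, $\mathrm{TV}_T(X,Y)=\frac14\mathbb E|\sum_i\mu_i(\xi_i^2-1)|+O(N^2)$. The expectation is a seminorm of $\Delta$, bounded by $\sqrt2N$.*

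*(c) If $N\to N_\infty<\infty$ and $\max_i|\mu_i|\to0$, then $\mathrm{TV}_T(X,Y)\to\operatorname{erf}(N_\infty/4)$.*

*Proof.* (a) The inequalities are trivial if the laws are singular. Otherwise they are Theorem 1.1 of Devroye et al. (2018) for finite products, and pass to the limit. The Hellinger affinity is

$$\prod_i\Big(1+\frac{\mu_i^2}{4(1-\mu_i)}\Big)^{-1/4}\le\Big(1+\frac{N^2}{4(1+N)}\Big)^{-1/4},$$

which tends to zero as $N\to\infty$.

(b) The likelihood ratio $\mathcal L$ satisfies $\mathbb E\mathcal L^2=\prod(1-\mu_i^2)^{-1/2}=1+N^2/2+O(N^4)$. Its projection on the second Wiener chaos is $-\frac12\sum\mu_i(\xi_i^2-1)$. This projection is linear in $\Delta$ and has variance $N^2/2$. The rest of $\mathcal L-1$ therefore has $L^2$ norm $O(N^2)$. Now use $\mathrm{TV}=\frac12\mathbb E|\mathcal L-1|$.

(c) By Lyapunov's central limit theorem,

$$\log\mathcal L=-\frac12\sum_i\Big[\log(1-\mu_i)+\frac{\mu_i\xi_i^2}{1-\mu_i}\Big]$$

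converges in law to $\mathcal N(-N_\infty^2/4,N_\infty^2/2)$. The claim follows from $\mathrm{TV}=\mathbb E(1-\mathcal L)_+$. □

The next lemma bounds $N$ from both sides. Its norms are those of $L^2(\mathbb R^2)$.

**Lemma 2.** *Let $z>0$ and $L\ge1$, and suppose $\Delta(s,t)=F(zs,zt)$ on $[0,T]^2$.*

*(a) If $F\in H^{2m}(\mathbb R^2)$, then*

$$N^2\le\frac1{z^2f(Lz)^2}\sum_{i,j\in\{0,m\}}L^{-2(i+j)}\|\partial_x^i\partial_y^jF\|^2 .$$

*(b) For every $a\in C_c^\infty((0,zT)^2)$,*

$$\Big|\iint F\,\partial_x^m\partial_y^ma\Big|^2\le N^2z^2f(z/L)^2\sum_{i,j\in\{0,m\}}L^{-2(2m-i-j)}\|\partial_x^i\partial_y^ja\|^2 .$$

*Proof.* The monotonicity of $f$ and of $\omega^{2m}f$ gives

$$\frac1{f(zx)}\le\frac{1+(x/L)^{2m}}{f(Lz)},\qquad x^{2m}f(zx)\le(x^{2m}+L^{-2m})f(z/L).\tag{5}$$

A function $\phi(z\,\cdot)$ has squared $\mathcal H$-norm at most $\frac1{2\pi z}\int|\hat\phi(x)|^2/f(zx)\,dx$. For $\phi\in C_c^\infty(0,zT)$, the functional $u\mapsto\int\phi^{(m)}(x)u(x/z)\,dx$ has squared norm

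$$\frac z{2\pi}\int|\hat\phi(x)|^2x^{2m}f(zx)\,dx.\tag{6}$$

The same formulas hold in two variables with product weights. Insert (5) in each variable and apply Plancherel's theorem. □

**Lemma 3.** *Let $u(t)=e^{-zt}$ and $v(t)=e^{-z(T-t)}$. Along any sequence with $zT\to\infty$, the Gram matrix of $u,v$ in $\mathcal H$ is $(2z\Phi(z))^{-1}(I+o(1))$.*

*Proof.* We work in the Hardy space of the right half-plane, with squared norm $\frac1{2\pi}\int|F(i\omega)|^2d\omega$. Evaluation at $z>0$ has squared norm $1/(2z)$.

Let $O$ be the outer function with $|O(i\omega)|^2=f(\omega)$, so that $|O(z)|^2=\Phi(z)$. For $t_i\in[0,T]$, evaluating $O(w)\sum a_ie^{-wt_i}$ at $w=z$ gives

$$2z\Phi(z)\Big|\sum a_iu(t_i)\Big|^2\le\operatorname{Var}\Big(\sum a_iX(t_i)\Big).$$

Hence $\|u\|^2\le(2z\Phi(z))^{-1}$. By reflection, $\|v\|=\|u\|$. It remains to bound the smaller eigenvalue of the Gram matrix from below.

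The weights $U_z(x)=x^{2m}f(zx)/f(z)$ increase in $|x|$ and lie between $\min(1,x^{2m})$ and $\max(1,x^{2m})$. By Helly's selection theorem, it suffices to treat sequences along which $U_z\to U$ pointwise. Dominated convergence then gives

$$\frac{\Phi(z)}{f(z)}\to\bar U:=\exp\Big\{\frac1\pi\int\frac{\log U(x)}{1+x^2}\,dx\Big\}.$$

We use the Szegő–Krein formula

$$\inf\Big\{\frac1{2\pi}\int|\hat\phi|^2U:\ \phi\in C_c^\infty(0,\infty),\ \int\phi(x)e^{-x}dx=1\Big\}=2\bar U .$$

To see that it applies to our polynomially bounded weight, multiply the Laplace transforms of $C_c^\infty(0,\infty)$ by the outer function of modulus $\sqrt U$. This gives a shift-invariant subspace of the Hardy space with no common inner factor. It is dense by the Beurling–Lax theorem (Dym & McKean, 1976, Chapter 2), and evaluation at $1$ yields the formula. Real $\phi$ suffice because $U$ is even.

Choose $\phi$ within a factor $1+\varepsilon$ of the infimum. Once $zT$ is large, we can define

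$$\ell_0(g)=\int\phi^{(m)}(x)g(x/z)\,dx,\qquad \ell_1(g)=\int\phi^{(m)}(x)g(T-x/z)\,dx .$$

Then $\ell_0(u)=\ell_1(v)=1$ and $\ell_0(v)=\ell_1(u)\to0$. By (6),

$$\|\ell_0\|^2=\|\ell_1\|^2\le2z\Phi(z)(1+\varepsilon+o(1)).$$

Moreover,

$$|\langle\ell_0,\ell_1\rangle|=\frac{zf(z)}{2\pi}\Big|\int\hat\phi(x)^2U_z(x)e^{ixzT}dx\Big|=o(z\Phi(z)),$$

by dominated convergence and the Riemann–Lebesgue lemma. Testing $au+bv$ against $a\ell_0+b\ell_1$ shows that the smaller eigenvalue is at least $(1-o(1))/(2z\Phi(z)(1+\varepsilon))$. Let $\varepsilon\downarrow0$. □

## B PROOF OF PROPOSITION 1

We have

$$(1+h)E'+\alpha E=\sum_rw_r\big(\lambda_r(1+h)-\alpha\big)e^{-\lambda_rh}.$$

Both this function and $g_J$ are annihilated by $\prod_r(\partial+\lambda_r)^2$, an operator of order $2J$. It therefore suffices to compare their first $2J$ Taylor coefficients at zero.

The Gauss rule is exact below degree $2J$. Its error on $\lambda^{2J}$ is $\int\prod_r(\lambda-\lambda_r)^2d\nu=J!(\alpha)_J$, the squared norm of the monic Laguerre polynomial. Also, $M(w)\sim w^J/(\alpha)_J$ as $w\to\infty$. Thus

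$$E(h)=\frac{J!(\alpha)_J}{(2J)!}h^{2J}+O(h^{2J+1}),\qquad g_J(h)=\frac{(\alpha)_J^2}{(2J-1)!}h^{2J-1}+O(h^{2J}).$$

The required coefficients agree, which proves the first identity. Integrating it from $E(0)=0$ proves the second. □

## C PROOF OF THEOREM 1

**Part (i).** Near zero,

$$D(h)=\sum_{n\ge0}Q(n)\frac{(-|h|)^n}{n!}\int\lambda^n\,d(\nu-\nu_J).$$

Here $Q$ vanishes at $1,3,\dots,2p-1$ and not at $2p+1$.

Let $J\le p$. The $2J$th derivative of $\lambda^{2p+1}$ is positive on $(0,\infty)$, so the Gauss remainder formula shows that the coefficient of $|h|^{2p+1}$ is nonzero. Hence $D^{(2m)}$ has a Dirac mass at zero, and $\partial_s^m\partial_t^mD(t-s)\notin L^2((0,T)^2)$. Thus $N=\infty$.

Let $J\ge m$. Then $D\in C^{2m}(\mathbb R)$. Multiplying by smooth cutoffs and applying Lemma 2(a) gives $N<\infty$. The spectral density of $X_J$ is comparable to $(1+\omega^2)^{-m}$, so its reproducing kernel space is $H^m(0,T)\supset\mathcal H$. By the inclusion theorem of Aronszajn (1950), $CR_J-R$ is positive semidefinite on $[0,T]$ for some $C$. Hence all $\mu_i\le1-1/C$, and the laws are equivalent.

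**Part (ii).** We apply the saddlepoint method (Daniels, 1954) to $g_J$ and then transfer the result to $\mathcal H\otimes\mathcal H$. Put $\rho=T/(T+2)$ and $S_k=\sum_r(z+\lambda_r)^{-k}$. Note that $zT=4J/(T+2)\to\infty$ and $zS_{k+1}\le S_k$.

*Step 1: the saddlepoint.* Laguerre's equation $wM''+(\alpha+w)M'=JM$ gives

$$z(S_1^2-S_2)+(\alpha+z)S_1=J .$$

This is an identity in $z$. It and its derivative yield

$$zS_1(S_1+1)=J+O(S_1),\qquad S_1(S_1+1)=S_2\,[z(2S_1+1)+O(1)].$$

Our choice of $z$ satisfies $z\frac T2(\frac T2+1)=J$. Subtracting gives $z(S_1-\frac T2)(S_1+\frac T2+1)=O(S_1)$. Therefore

$$S_1=\frac T2+O(1/z),\qquad n:=z^2S_2\sim\frac J{T+1}\to\infty.\tag{7}$$

*Step 2: the value of $M(z)$.* The polynomial $s\mapsto M(zs)/M(z)$ is the generating function of a sum of independent Bernoulli variables with parameters $z/(z+\lambda_r)$. By (7), its mean is $zS_1=k_0+O(1)$, where $k_0=zT/2=2J/(T+2)$. Since $T\ge T_0$, its variance is $\sigma^2=zS_1-z^2S_2\sim n\rho\to\infty$.

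The local limit theorem for Bernoulli sums states that the point probabilities differ from the matching normal density by $O(\sigma^{-2})$, uniformly (see Pitman, 1997). With $k=\lfloor k_0\rfloor$ it gives

$$M(z)\sim\sqrt{2\pi n\rho}\,\binom Jk\frac{z^k}{(\alpha)_k}.$$

We have $J-k_0=J\rho$ and $z(J-k_0)=k_0^2$. Extend the right side to real $k$ by gamma functions. Its logarithmic derivative on $[k_0-1,k_0]$ is $\log(z(J-k)/k^2)+o(1)=o(1)$, so we may evaluate it at $k_0$. By Stirling's formula,

$$\binom J{k_0}\frac{z^{k_0}}{(\alpha)_{k_0}}\sim\frac{\Gamma(\alpha)}{2\pi}k_0^{-\alpha}e^{k_0}\rho^{-J-1/2}.$$

Define

$$G_*=\frac{c_Jz\,e^{zT}}{M(z)^2\sqrt{4\pi n}},\qquad E_*=\frac{G_*}{z(1+T)}.$$

Using $c_J\sim\Gamma(\alpha)J^{1-\alpha}$, we obtain

$$E_*\sim\frac{\sqrt{\pi(T+1)}}{\Gamma(\alpha)}J^{\alpha-1/2}\Big(\frac2{T+2}\Big)^{2\alpha}\rho^{2J}.\tag{8}$$

*Step 3: the density near lag $T$.* Let $G=c_Jg_J$. For fixed $k$ and large $J$, Laplace inversion gives

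$$G^{(k)}(h)=\frac{c_Je^{zh}}{2\pi M(z)^2}\int_{\mathbb R}(z+iy)^ke^{iyh}\psi(y)\,dy,\qquad\psi(y)=\prod_r\Big(1+\frac{iy}{z+\lambda_r}\Big)^{-2}.$$

Concavity of the logarithm gives $|\psi(y)|\le(1+y^2/z^2)^{-n}$. Substitute $y=zs/\sqrt n$. Then $|1+iy/z|^k|\psi(y)|\le(1+s^2/2)^{-1}$ once $n\ge\max(k,2)$. For fixed $s$,

$$\log\psi(y)=-2iyS_1-s^2+O(|s|^3/\sqrt n).$$

By (7) and dominated convergence, for each fixed $x\in\mathbb R$,

$$G^{(k)}(T-x/z)\sim z^kG_*e^{-x}.$$

The same majorant gives $|G^{(k)}(h)|\le Cz^kG_*e^{z(h-T)}$ for all $h\ge0$. Since $G$ vanishes to order $2J-1$ at zero, Taylor's formula improves this, for every fixed $l$, to

$$|G^{(k)}(h)|\le Cz^kB_l(h),\qquad B_l(h):=G_*e^{z(h-T)}\min(1,zh)^l .$$

*Step 4: the remainder near lag $T$.* We claim that for all fixed $k,l,x$,

$$|E^{(k)}(h)|\le\frac{Cz^{k-1}B_l(h)}{1+h}\quad(h\ge0),\qquad E^{(k)}(T-x/z)\sim z^kE_*e^{-x}.\tag{9}$$

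For $0<u\le h$,

$$\frac{1+h}{1+u}\min(1,zu)\le\frac hu\min(1,zu)\le1+z(h-u).\tag{10}$$

By (2),

$$(1+h)E(h)=\int_0^h\Big(\frac{1+u}{1+h}\Big)^{\alpha-1}G(u)\,du .$$

Using $G\le CB_{l+1}$ and (10), the integrand is at most $CB_l(h)e^{-z(h-u)}(1+z(h-u))$. This proves the bound for $k=0$. Dominated convergence in the variable $z(h-u)$ proves the asymptotic relation for $k=0$.

For the induction step, differentiate (2) to get

$$(1+h)E^{(k+1)}=G^{(k)}-(\alpha+k)E^{(k)}.$$

The bound propagates because $B_{l+1}(h)\le z(1+h)B_l(h)$. The asymptotic relation propagates because $E_*=o(G_*)$. This proves (9).

*Step 5: reduction to rank two.* Let $D_+=Q(\theta)E$ on $[0,\infty)$ and $D_+=0$ elsewhere. It is of class $C^{2m}$ for large $J$. Put

$$D_*=\frac{(-1)^p(zT)^pE_*}{(2p-1)!!},\qquad\Psi(x)=\frac{D_+(T-x/z)}{D_*}.$$

The derivative $D_+^{(k)}$ is a linear combination of the terms $h^iE^{(i+k)}$, $0\le i\le p$. The coefficient for $i=p$ is $(-1)^p/(2p-1)!!$. Since $zT\to\infty$, (9) and (10) give, for $k\le2m$ and $x\ge-2$,

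$$\Psi^{(k)}(x)\to(-1)^ke^{-x},\qquad|\Psi^{(k)}(x)|\le C(1+|x|)e^{-x}.$$

Take a smooth $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. By dominated convergence,

$$\chi(x)\chi(y)\big[\Psi(x+y)-e^{-x-y}\big]\to0\quad\text{in }H^{2m}(\mathbb R^2).$$

Now $D_+(t-s)=D_*\Psi(zs+z(T-t))$ and $D(t-s)=D_+(t-s)+D_+(s-t)$. Reflection of $[0,T]$ is an isometry of $\mathcal H$. Lemma 2(a) with $L=1$, whose proof does not use symmetry of the kernel, therefore gives

$$\big\|D(t-s)-D_*(u\otimes v+v\otimes u)\big\|_{\mathcal H\otimes\mathcal H}=o(\epsilon),\qquad\epsilon:=\frac{|D_*|}{2z\Phi(z)},$$

with $u,v$ as in Lemma 3. By that lemma, the rank-two kernel has eigenvalues $\pm\epsilon(1+o(1))$.

*Step 6: the distance.* We have $\rho^{2J}\le e^{-zT}$, so (8) gives $E_*\le CT^{-\alpha}(zT)^{\alpha-1/2}e^{-zT}$. By monotonicity and (1),

$$f(z)\ge(zT)^{-2m}f(1/T)\ge c(zT)^{-2m}T^{1-\alpha}.$$

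Thus $\epsilon\le C(zT)^Ce^{-zT}\to0$. Since $\mathbb E|\xi_1^2-\xi_2^2|=4/\pi$, Lemma 1(b) yields $V_J(T)\sim\epsilon/\pi$. Inserting (8) proves (3). For fixed $T$ we have $z\to\infty$ and $\Phi(z)\sim\tau z^{-2m}$, which gives (4). □

## D PROOF OF THEOREM 2

*Step 1: lags of order $J$.* The coefficients of $M(w/J)$ converge to, and are bounded by, those of $M_\infty(w)$. So the convergence is locally uniform. The function $M_\infty$ is a normalized Bessel function of order $\alpha-1$, and

$$M_\infty(w)=\prod_{r\ge1}(1+w/\ell_r),\qquad 0<\ell_1<\ell_2<\cdots .$$

Hurwitz's theorem gives $J\lambda_r\to\ell_r$ for each $r$. On the line $w=-c_0+iy$, with $c_0=\ell_1/2$, it follows that

$$|M(w/J)|=M(-c_0/J)\prod_r\Big|1+\frac{iy}{J\lambda_r-c_0}\Big|\ge c_k(1+|y|)^k$$

for each fixed $k$ and all large $J$.

Put $\tilde g_J(x)=Jg_J(Jx)$. Laplace inversion on this line shows that $\tilde g_J\to g_\infty$ together with each derivative. Combined with Taylor's formula at zero, it also gives

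$$|\tilde g_J^{(k)}(x)|\le C\min(1,x)^le^{-c_0x}$$

for all fixed $k,l$. By (2),

$$\tilde E_J(x):=J^\alpha E(Jx)=c_JJ^{\alpha-1}(x+1/J)^{-\alpha}\int_0^x(y+1/J)^{\alpha-1}\tilde g_J(y)\,dy .$$

By Leibniz's rule, $\tilde E_J\to E_\infty$ together with each derivative, and $|\tilde E_J^{(k)}(x)|\le C\min(1,x)^l(1+x)^{-\alpha-k}$. Hence $\tilde D_J(x):=J^\alpha D(Jx)$ satisfies

$$\tilde D_J(x)\to D_\infty(x),\qquad|\tilde D_J^{(k)}(x)|\le C(1+|x|)^{-\alpha}\quad(k\le2m).\tag{11}$$

Both $E_\infty$ and $D_\infty$ vanish to infinite order at zero.

We claim that $D_\infty^{(2m)}$ does not vanish identically on any interval $(0,c)$. Otherwise $D_\infty$ would be a polynomial there, and hence zero. All solutions of $Q(\theta)E_\infty=0$ are polynomials, so $E_\infty$ and then $g_\infty$ would vanish on $(0,c)$. This is impossible, because a convergent series of independent exponential variables is smaller than $c$ with positive probability.

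From now on put $S=T/J$ and $z=1/J$. Then $\Delta(s,t)=J^{-\alpha}\tilde D_J(zt-zs)$, and $J^{-2\alpha}(zf(z))^{-2}=J/T_J^*$.

*Step 2: lower bound.* Suppose $S\ge c$. By Step 1, there is $a_0\in C_c^\infty((0,c)^2)$ with

$$\iint D_\infty(x-y)\,\partial_x^m\partial_y^ma_0\ne0 .$$

Let $n=\lfloor S/c\rfloor$ and $a(x,y)=\sum_{i=0}^{n-1}a_0(x-ic,y-ic)$. The summands have disjoint supports and contribute equally to the pairing. Lemma 2(b) with $L=1$ gives $n^2J/T_J^*\le CN^2n$ for large $J$. Thus

$$N^2\ge c'\,T/T_J^*.\tag{12}$$

For $\alpha<1$ we have $T_J^*\asymp J$, so (12) and Lemma 1(a) already prove (i).

*Step 3: upper bound.* Let $\alpha\ge1$. Choose a smooth cutoff $0\le\chi\le1$ that equals one on $[0,S]$, is supported in $[-1,S+1]$, and has derivatives bounded independently of $S$. Apply Lemma 2(a) to $F=J^{-\alpha}\chi(x)\chi(y)\tilde D_J(x-y)$. By (11),

$$N^2\le\frac{J(S+2)}{T_J^*}\cdot\frac{f(1/J)^2}{f(L/J)^2}\Big(\|\tilde D_J\|_2^2+CL^{-2m}\Big).\tag{13}$$

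Taking $L=1$ completes the proof of (i).

For the equivalence in (ii), pass to subsequences on which either $S\to0$ or $S\ge c$. In the first case $V_J(T)\to0$ by Theorem 1, and $T/T_J^*\to0$ as well. In the second case, use (i). If $T/T_J^*\to\infty$, then $N\to\infty$ by (12), and Lemma 1(a) gives $V_J(T)\to1$.

*Step 4: the limit of $N$.* Assume the hypotheses of (iii). Then $S\to\infty$. By (1), $f(L/J)\sim f(1/J)\sim f(1/(LJ))$ for fixed $L$. By (11), $\|\tilde D_J\|_2\to\|D_\infty\|_2\in(0,\infty)$. Letting $J\to\infty$ and then $L\to\infty$ in (13) gives

$$\limsup N^2\le\eta\|D_\infty\|_2^2.$$

For the reverse inequality, fix a nonzero $b\in C_c^\infty(\mathbb R)$. Take $a=\chi(x)\chi(y)b(x-y)$, where now $\chi$ is supported in $(0,S)$, equals one on $[1,S-1]$, and has uniformly bounded derivatives. Within $[0,S]^2$, the cutoffs matter only on a set of bounded area. Lemma 2(b) therefore gives

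$$\frac J{T_J^*}\Big(S\int\tilde D_J\,b^{(2m)}+O_b(1)\Big)^2\le N^2\,\frac{f(1/(LJ))^2}{f(1/J)^2}\Big(S\|b^{(2m)}\|_2^2+C_bSL^{-2m}+O_b(1)\Big).$$

Letting $J\to\infty$ and then $L\to\infty$, we get

$$\liminf N^2\ge\eta\,\frac{\big(\int D_\infty b^{(2m)}\big)^2}{\|b^{(2m)}\|_2^2}.$$

The functions $b^{(2m)}$ are dense in $L^2(\mathbb R)$, since that space contains no nonzero polynomial. Hence $N^2\to\eta\|D_\infty\|_2^2$.

*Step 5: the largest eigenvalue.* Let $\chi$ be a fixed smooth cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Replacing $D(h)$ by $D(h)\chi(h/T)$ does not change $\Delta$. By (11) and (5), the Fourier transform of this function is bounded in modulus by

$$\frac{CJ^{1-\alpha}\log(2+S)}{1+(J\omega)^{2m}}\le\epsilon_Jf(\omega),\qquad\epsilon_J:=\frac{CJ^{1-\alpha}\log(2+S)}{f(1/J)} .$$

Thus both kernels $\epsilon_JR\pm\Delta$ are positive semidefinite, and $\max|\mu_i|\le\epsilon_J$. We have $\epsilon_J=O(J^{1-\alpha}\log J)$ for $\alpha>1$, and $\epsilon_J=O(\log\log J/\log J)$ for $\alpha=1$. Lemma 1(c) now proves (iii). □

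## E PROOF OF THEOREM 3

Write $\gamma=\gamma(T)$. For $0<a<b$ with $b/a=1+T$, the classical bounds for Zolotarev's problem (Beckermann & Townsend, 2017, Section 3) state that

$$\zeta_n:=\min_{x_1,\dots,x_n\in[a,b]}\ \max_{x\in[a,b]}\ \prod_{i=1}^n\frac{|x-x_i|}{x+x_i}\quad\text{satisfies}\quad e^{-\gamma n/2}\le\zeta_n\le2e^{-\gamma n/2}.\tag{14}$$

Here $\zeta_n^2$ is the $n$th Zolotarev number of the pair $[-b,-a]$, $[a,b]$.

### E.1 A signed mixture

For a polynomial $q$, integration by parts gives

$$\theta\int qe^{-\lambda h}d\nu=\int\big[(\lambda-\alpha)q-\lambda q'\big]e^{-\lambda h}d\nu.$$

Applying the $p$ factors of $Q(\theta)$ in turn, we obtain a polynomial $q$ of degree $p$ with

$$R(h)=\int q(\lambda)e^{-\lambda|h|}\,\nu(d\lambda),\qquad q(0)=Q(-\alpha)>0.$$

For a measure $\tilde\nu$ on $(0,\infty)$, define

$$f_{\tilde\nu}(\omega)=2\int\frac{q(\lambda)\lambda}{\lambda^2+\omega^2}\,\tilde\nu(d\lambda).$$

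Then $f_\nu=f$. Although $q$ can be negative, matching enough moments preserves positivity.

**Lemma 4.** *There is $n_0=n_0(p,\alpha)$ such that $f_{\tilde\nu}\ge0$ whenever $\tilde\nu$ is a finitely supported positive measure on $(0,\infty)$ whose moments of order below $n_0$ equal those of $\nu$.*

*Proof.* Suppose not. Then there are measures $\tilde\nu_n$ matching the moments of order below $n$, and frequencies $\omega_n>0$, with $f_{\tilde\nu_n}(\omega_n)<0$. The gamma law is determined by its moments. So $\tilde\nu_n\to\nu$ weakly, and every polynomial is uniformly integrable along the sequence. We may assume $\omega_n\to\omega\in[0,\infty]$.

If $0<\omega<\infty$, then $f_{\tilde\nu_n}(\omega_n)\to f(\omega)>0$.

Suppose $\omega=\infty$. For $j<p$ we have $\int q\lambda^{2j+1}d\nu=-R^{(2j+1)}(0+)=0$. The same integrals vanish for $\tilde\nu_n$ when $n$ is large. A finite geometric expansion then gives

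$$\omega_n^{2m}f_{\tilde\nu_n}(\omega_n)=2(-1)^p\int q\lambda^{2p+1}\frac{\omega_n^2}{\lambda^2+\omega_n^2}\,d\tilde\nu_n\to2(-1)^p\int q\lambda^{2p+1}d\nu .$$

The same computation for $\nu$ identifies the limit as $\tau>0$.

Suppose $\omega=0$. Take $\delta$ so small that $q>0$ on $[0,\delta]$. Let $0\le\chi\le1$ be continuous, zero near the origin, and one on $[\delta,\infty)$. Then

$$\liminf f_{\tilde\nu_n}(\omega_n)\ge2\int\chi q\lambda^{-1}d\nu.$$

As $\delta\downarrow0$, the right side tends to $2\int q\lambda^{-1}d\nu=f(0+)\in(0,\infty]$.

Each case gives a contradiction. □

The next lemma is a version of classical exponential interpolation.

**Lemma 5.** *For any multiset $Z$ of $2d$ points in $[0,\infty)$, there is a positive measure $\tilde\nu$ with $d$ atoms in $(0,\infty)$ such that*

$$E_Z(h)=\int e^{-\lambda h}\,d(\nu-\tilde\nu)$$

*vanishes on $Z$, with multiplicities, and is nonnegative on $(-1,0)$.*

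*Proof.* First restrict $\nu$ to $[0,\Lambda]$. Consider the functions $\lambda^je^{-\lambda t}$, with $t\in Z$ and $j$ below the multiplicity of $t$. They form a Chebyshev system of dimension $2d$. Such a system has an exact quadrature rule with positive weights and $d$ interior nodes $\tilde\lambda_r$ (Karlin & Studden, 1966, Chapter II).

Applying $\prod_r(\partial+\tilde\lambda_r)^2$ to the corresponding remainder gives

$$\int_0^\Lambda\prod_r(\lambda-\tilde\lambda_r)^2e^{-\lambda h}\,d\nu>0.$$

By Rolle's theorem, the remainder has at most $2d$ real zeros, so it has none on $(-\infty,0)$. It is positive as $h\to-\infty$, since all nodes are below $\Lambda$. Hence the rule assigns to $e^{s\lambda}$ a value at most $(1-s)^{-\alpha}$, for each $0<s<1$.

This bound gives a weak limit $\tilde\nu$ along a sequence $\Lambda\to\infty$. It has at most $d$ atoms in $[0,\infty)$ and inherits both the interpolation conditions and the bound.

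Suppose it had fewer than $d$ atoms, or an atom at zero. Repeat the Rolle argument with a factor $(\partial+\tilde\lambda_r)^2$ for each positive atom and a single factor $-\partial$ for an atom at zero. This would leave $E_Z$ with fewer than $2d$ zeros, a contradiction. □

### E.2 The upper bound

Enlarge $n_0$ so that $n_0\ge p+2m+1$. Let $x_1,\dots,x_{2d-n_0}$ be optimal in (14) for the interval $[1,1+T]$. Apply Lemma 5 with $Z$ consisting of the points $x_i-1$ and $n_0$ copies of zero. The first $n_0$ moments then match, so $f_{\tilde\nu}\ge0$ by Lemma 4.

The function $f_{\tilde\nu}(\omega)\prod_r(\tilde\lambda_r^2+\omega^2)$ is an even nonnegative polynomial of degree at most $2d-2$. It therefore equals $|A(i\omega)|^2$ for a real polynomial $A$ of degree below $d$. Partial fractions give

$$f_{\tilde\nu}(\omega)=\Big|\sum_r\frac{b_r}{\tilde\lambda_r+i\omega}\Big|^2,\qquad b_r\in\mathbb R .$$

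This is the spectral density of a process $Y$ of the stated form. Its covariance error is $(q(-\partial)E_Z)(|h|)$.

By Lemma 5, $|E_Z|\le2d^\alpha$ on the half-plane $\operatorname{Re}h\ge-1+1/d$. Divide by the Blaschke product of this half-plane with zeros $x_i-1$. For $x=1+h\in[1,1+T]$, the maximum principle gives

$$|E_Z(h)|\le2d^\alpha\prod_i\frac{|x-x_i|}{x+x_i-2/d}\le2d^\alpha(1-1/d)^{-2d}\zeta_{2d-n_0}\le Cd^\alpha e^{-\gamma d}.$$

The last step uses $\gamma\le\gamma(T_0)$.

To bound derivatives, cover $[0,T]$ by subintervals of length $\min(1,T_0)$. Since $|E_Z|\le2^{\alpha+1}$ for $\operatorname{Re}h\ge-\frac12$, the $j$th Chebyshev coefficient of $E_Z$ on each subinterval is at most $C\min(d^\alpha e^{-\gamma d},e^{-cj})$. The $k$th derivative of the $j$th Chebyshev polynomial is bounded by $j^{2k}$ on $[-1,1]$. Splitting the series at a large multiple of $d$ gives

$$\sup_{[0,T]}|E_Z^{(k)}|\le Cd^{\alpha+2k+1}e^{-\gamma d}.$$

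The covariance error vanishes to order at least $2m+1$ at zero. It thus belongs to $C^{2m}[-T,T]$, with norm at most $d^Ce^{-\gamma d}$. Extend it to $[-T-2,T+2]$ by its Taylor polynomials of degree $2m$ at $\pm T$. Then multiply the resulting kernel by cutoffs in $s$ and $t$ that equal one on $[0,T]$ and are supported in $[-1,T+1]$.

Lemma 2(a) with $z=L=1$ gives $N\le C(T+2)d^Ce^{-\gamma d}$. Lemma 1(a) proves (i), after enlarging $C$.

### E.3 The lower bound

Constants may now depend on $T$. We may assume $N<\infty$. Let $n=d+1$ and $[a,b]=[\frac12,\frac{1+T}2]$.

*Step 1: a Cauchy matrix.* Choose $x_1,\dots,x_n\in[a,b]$ to maximize $\prod_{i<j}|x_i-x_j|/(x_i+x_j)$. Maximality in each coordinate and (14) give

$$\prod_{j\ne i}\frac{|x_i-x_j|}{x_i+x_j}\ge\zeta_d\ge e^{-\gamma d/2}.$$

By Cauchy's determinant formula, the inverse of the matrix $(1/(x_i+x_j))$ has diagonal entries

$$2x_i\prod_{j\neq i}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2\le2be^{\gamma d}.$$

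For a unit vector $\mathbf c\in\mathbb R^n$, put $\phi(\lambda)=\sum_ic_ie^{-\lambda x_i}$. Bounding the norm of the inverse by its trace yields

$$\|\phi\|^2:=\int_0^\infty\phi^2\,d\lambda\ge\frac{e^{-\gamma d}}{2bn}.$$

*Step 2: inserting the weight.* Let $e_1,\dots,e_n$ be an $L^2(0,\infty)$-orthonormal basis of the span of these exponentials. Differentiation acts on this span with trace $-\sum x_i$, so

$$\sum_ie_i(0)^2=-2\sum_i\langle e_i,e_i'\rangle=2\sum_ix_i\le2bn .$$

The span is translation invariant, so $\phi(\lambda)^2\le2bn\|\phi\|^2$ for all $\lambda\ge0$. We also have $\phi(\lambda)^2\le ne^{-\lambda}$.

Remove from $(0,\infty)$ the tail $\lambda>Cn$ and all points within distance $c/n$ of a zero of $\lambda q(\lambda)$. For suitable constants, the two pointwise bounds show that this removes at most half of $\|\phi\|^2$. On the remaining set, $q(\lambda)^2\lambda^{\alpha-1}\ge n^{-C}$. Thus, for every unit vector $\mathbf c$,

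$$\frac1{\Gamma(\alpha)}\int_0^\infty\phi^2q^2\lambda^{\alpha-1}d\lambda\ge n^{-C}e^{-\gamma d}.\tag{15}$$

*Step 3: the rank constraint.* Put $t_i=\frac T2+x_i-\frac12\in[\frac T2,T]$ and $s_i=T-t_i\in[0,\frac T2]$. For $t\ge T/2$, the Markov property gives

$$\operatorname{Cov}(Y(s_j),Y(t))=\operatorname{Cov}\big(Y(s_j),\mathbb E[Y(t)\mid\mathbf s(T/2)]\big).$$

As $t$ varies, these vectors, indexed by $j$, stay in a subspace of $\mathbb R^n$ of dimension at most $d$. Choose a unit vector $\mathbf c$ orthogonal to it. Then

$$\sum_jc_jR(t-s_j)=\sum_jc_j\Delta(s_j,t),\qquad t\in[T/2,T].$$

Apply $q(-\partial_t)$, evaluate at $t_i$, multiply by $c_i$, and sum over $i$. Since $t_i-s_j=x_i+x_j-1$, the left side becomes the left side of (15).

The process $X$ has $p$ mean-square derivatives, so point evaluations of derivatives up to order $p$ are uniformly bounded functionals on $\mathcal H$. The right side is therefore at most $CnN$ in modulus. We conclude that $N\ge n^{-C}e^{-\gamma d}$, and Lemma 1(a) proves (ii). □
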